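# The Exact Trade-off in Multi-Objective Online Matching and Submodular Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

An online allocation is often judged by several objectives at once. For two monotone submodular welfare objectives, Esfandiari, Korula and Mirrokni gave a $(\frac{p}{1+p},\frac{1-p}{2-p})$-competitive algorithm. They also gave a hardness result that assumes $NP\neq RP$ and leaves a gap to this curve.

We determine exactly which vectors of competitive ratios are achievable, in expectation against an oblivious adversary, for every number of agents and every number of monotone submodular objectives. One efficient algorithm attains the whole region. For every fixed number of agents, it improves both ratios of the earlier algorithm. Our matching hardness result needs no complexity assumption and holds for weighted coverage functions. When the number of agents is unrestricted, the region is $\sum_r \alpha_r/(1-\alpha_r)\le 1$, which closes the gap. For an unrestricted number of agents, we also find the exact trade-off for any mixture of submodular, weighted matching and budgeted objectives. That result is in the limit of large capacities and small bids, with free disposal applied to each matching objective separately.

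## 1 Introduction

In online allocation, items are presented one at a time, and each must be given to an agent before the next is seen. The standard example is Internet advertising, where the items are impressions and the agents are advertisers. With one objective and adversarial input, the main ratios are well understood. Greedy obtains half of the optimal submodular welfare [7], and efficient algorithms cannot guarantee a larger constant unless $NP=RP$ [9]. For weighted matching with free disposal and large capacities [6], and for budgeted allocation with small bids [12], the optimal ratio is $1-1/e$.

A platform usually tracks several quantities, such as clicks and revenue, and these may call for different allocations. Esfandiari, Korula and Mirrokni [5] asked for a single allocation that competes with the separate optima of two submodular objectives. They showed that routing each item at random to one of two greedy algorithms is $(\frac{p}{1+p},\frac{1-p}{2-p})$-competitive. They also showed that, unless $NP=RP$, no efficient algorithm has ratios $\alpha>\frac{1/2+\gamma^2/6}{1+\gamma^2}$ and $\beta>\gamma\alpha$, for any $\gamma\in[0,1]$. These bounds agree at the endpoints and at $(1/3,1/3)$, and differ in between.

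**Our contributions.** We solve this problem for every number $n$ of agents and every number $k$ of objectives. For $\alpha\in[0,1]$, let

$$Q(0,\alpha)=0,\qquad Q(d,\alpha)=\frac{d\alpha}{d(1-\alpha)+\alpha}\quad\text{for } d\ge1 .$$

**Main Theorem.** *Consider $n$ agents, $k$ monotone submodular welfare objectives and an oblivious adversary. A randomized online algorithm with expected ratios $(\alpha_1,\dots,\alpha_k)\in[0,1]^k$ exists if and only if*

$$\sum_{r=1}^k Q(n_r,\alpha_r)\le 1\quad\text{for all integers } n_1,\dots,n_k\ge0\text{ with } \sum_r n_r=n. \tag{1}$$

The two directions are Theorems 2.3 and 2.6. They improve both bounds of [5].

- **A better algorithm.** For every fixed $n$ and every $0<p<1$, both ratios of [5] can be strictly increased at once. For even $n$, the balanced guarantee rises from $1/3$ to $n/(3n-2)$, which is optimal.
- **Tight hardness.** When $n$ is unrestricted, the achievable region is exactly $\sum_r\alpha_r/(1-\alpha_r)\le1$. For $k=2$, this proves that the curve achieved in [5] is optimal at every point, even against algorithms with unlimited computation.

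| | $\beta=\alpha/4$ | $\beta=\alpha/2$ | $\beta=\alpha$ |
|---|---|---|---|
| Algorithm of [5] | 0.465 | 0.423 | 0.333 |
| Upper bound of [5], unrestricted $n$, if $NP\ne RP$ | 0.480 | 0.433 | 0.333 |
| Exact value, unrestricted $n$ | 0.465 | 0.423 | 0.333 |
| Exact value, $n=4$ | 0.548 | 0.500 | 0.400 |
| Exact value, $n=2$ | 0.667 | 0.667 | 0.500 |

Table 1: The ratio $\alpha$ along three rays, for two objectives.

Our main tool is a grid construction that combines hard instances for separate objectives without loss (Lemma 2.4). It also settles the advertising problems for which [5] gave nearly tight bounds. For weighted matching in their second model, and for budgeted allocation, we prove that the curve $\big(p(1-e^{-1/p}),(1-p)(1-e^{-1/(1-p)})\big)$ is optimal for large capacities, small bids and unrestricted $n$. We extend this to any number and mixture of objectives (Theorems 3.3 and 4.1).

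**Related Work.** The closest work is [5]. Earlier, Korula, Mirrokni and Zadimoghaddam [11] used random routing to maximize the weight and cardinality of a matching together, and Aggarwal et al. [1] studied online matching with edges of two colors.

For one submodular objective, Dobzinski and Schapira [4] obtained the ratio $n/(2n-1)$, which is the value that (1) gives for $k=1$. Iwata, Tanigawa and Yoshida [8] proved the analogous guarantee for monotone $k$-submodular functions. Our Lemma 2.1 is the type of charging argument used in these works. What is new in our algorithm is a rule that meets its hypothesis for all objectives simultaneously, throughout the region (1).

Kapralov, Post and Vondrák [9] proved their hardness result with coverage instances in which optimal bundles consist of disjoint sets, while the algorithm's sets overlap like random ones. Lemma 2.5 uses the same contrast, but hides the optimal bundles in the future of the input. The single-objective ingredients of Sections 3 and 4 are adaptations of known ones: exponential potentials [2, 6, 12], their sampled versions [5, 11], accounting by weight levels [3], and the triangular instance [10, 12].

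## 2 Multi-Objective Online Submodular Welfare Maximization

### 2.1 Model and Overview

In $k$-objective online submodular welfare maximization (SWM), a set of $n$ agents is known in advance and a finite set $I$ of items arrives online. Agent $j$ has monotone submodular functions $f_j^1,\dots,f_j^k:2^I\to\mathbb R_{\ge0}$, each zero on the empty set. The algorithm can evaluate these functions on subsets of the items that have arrived. It must immediately give each item to one agent or discard it.

Let $S_j$ be the final bundle of agent $j$, and let $\mathrm{Alg}^r=\sum_j f_j^r(S_j)$. Let $\mathrm{Opt}^r$ be the maximum of this sum over all allocations. An algorithm is *$\alpha$-competitive*, for $\alpha\in[0,1]^k$, if on every fixed input

$$\mathbb E[\mathrm{Alg}^r]\ge\alpha_r\,\mathrm{Opt}^r\qquad\text{for all } r.$$

This is the sense in which the algorithm of [5] is analyzed. We drop the superscript when there is one objective, and write $y^+=\max\{y,0\}$.

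A *weighted coverage function* associates with each item a subset of a finite weighted universe. The value of a bundle is the weight of the union of its subsets. Our hardness result holds even if the universes are public and the subsets of each item are shown when it arrives.

In our algorithm, each objective requests a minimum probability for each agent. An item given to an agent counts for all objectives, so we only have to grant the *largest* request for that agent. Condition (1) ensures that these probabilities sum to at most one.

For the hardness result, we reserve $n_r$ agents for objective $r$. We build an instance in which they need a $Q(n_r,\alpha_r)$ share of the items, where items are weighted by certain prices. Different objectives have different prices, so an algorithm could gain by giving each objective the items it prices most highly. We prevent this by arranging scaled copies of the instances in a grid, on which all the prices agree.

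### 2.2 Algorithm for Multi-Objective Online SWM

We start with a sufficient condition for one objective.

**Lemma 2.1.** *Fix an objective and $p>0$. Suppose that for every item and every history, the algorithm assigns the item to agent $j$ with probability $x_j$, where the current marginal values $m_j$ of the item satisfy*

$$\sum_j x_jm_j\ \ge\ p\,\max_j\,(1-x_j)m_j. \tag{2}$$

*Then $\mathbb E[\mathrm{Alg}]\ge\frac p{1+p}\mathrm{Opt}$.*

*Proof.* Fix an optimal allocation $(O_j)$ of all the items. For $i\in O_j$, let $L_i=0$ if the algorithm gives $i$ to $j$. Otherwise, let $L_i$ be the marginal value of $i$ to $j$ at its arrival. By monotonicity and submodularity,

$$f_j(O_j)\le f_j(S_j)+\sum_{i\in O_j\setminus S_j}\big(f_j(S_j\cup\{i\})-f_j(S_j)\big)\le f_j(S_j)+\sum_{i\in O_j}L_i .$$

Hence $\mathrm{Opt}\le \mathrm{Alg}+\sum_iL_i$. Given the history before $i\in O_j$, the expectation of $L_i$ is $(1-x_j)m_j$. By (2), this is at most $1/p$ times the expected gain from $i$. Summing over items gives $\mathrm{Opt}\le(1+1/p)\,\mathbb E[\mathrm{Alg}]$. $\square$

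Let $\alpha$ satisfy (1). If $n=1$, giving everything to the only agent is optimal for all objectives, so assume $n\geq2$. Then every $\alpha_r<1$, because $Q(n,1)=n>1$. We ignore objectives with $\alpha_r=0$ and set $p_r=\alpha_r/(1-\alpha_r)$ for the others. Note that

$$Q(d,\alpha_r)=\frac{p_rd}{p_r+d}\qquad\text{for all } d\ge0. \tag{3}$$

---

**Largest Request Algorithm.** When an item arrives:

1. For each objective $r$:

   (a) Compute the item's marginal value $m_j^r$ under $f_j^r$ for the current bundle of each agent $j$.

   (b) Find $\theta_r\ge0$ with $\sum_j(m_j^r-\theta_r)^+=p_r\theta_r$.

   (c) Set $x_j^r=1-\theta_r/m_j^r$ if $m_j^r>\theta_r$, and $x_j^r=0$ otherwise.

2. Give the item to agent $j$ with probability $\max_r x_j^r$. With the remaining probability, give it to an arbitrary agent.

---

Figure 1: The algorithm for multi-objective online SWM.

The equation in step 1(b) has a unique solution. Its left side is continuous, nonnegative and nonincreasing in $\theta_r$, and its right side increases from zero without bound. The solution is positive unless all the $m_j^r$ vanish, and it can be found by sorting them. We next check that step 2 is well defined.

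**Lemma 2.2.** *If $\alpha$ satisfies (1), then $\sum_j\max_r x_j^r\le1$.*

*Proof.* Partition the agents into $N_1,\dots,N_k$ by placing each $j$ in a class $N_r$ for which $x_j^r$ is largest. Let $n_r=|N_r|$ and $q_r=\sum_{j\in N_r}x_j^r$. By (1), it suffices to show that $q_r\le Q(n_r,\alpha_r)$.

This is clear if $q_r=0$. Otherwise $\theta_r>0$, and every agent satisfies $x_j^r<1$ and $x_j^r/(1-x_j^r)=(m_j^r-\theta_r)^+/\theta_r$. Step 1(b) and the convexity of $x/(1-x)$ give

$$p_r\ \ge\ \sum_{j\in N_r}\frac{x_j^r}{1-x_j^r}\ \ge\ \frac{q_r}{1-q_r/n_r}.$$

Rearranging, $q_r\le p_rn_r/(p_r+n_r)=Q(n_r,\alpha_r)$. $\square$

**Theorem 2.3.** *If $\alpha$ satisfies (1), there is an $\alpha$-competitive algorithm for $k$-objective online SWM with $n$ agents. It uses $O(kn)$ value queries and $O(kn\log(2n))$ arithmetic operations per item.*

*Proof.* Let $x_j$ be the total probability with which the algorithm of Figure 1 gives the current item to $j$. For every objective $r$ we have $x_j\ge x_j^r$. Therefore

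$$\sum_jx_jm_j^r\ge\sum_j(m_j^r-\theta_r)^+=p_r\theta_r,$$

while for every $j$,

$$(1-x_j)m_j^r\le(1-x_j^r)m_j^r=\min\{m_j^r,\theta_r\}\le\theta_r.$$

So (2) holds with $p=p_r$, and Lemma 2.1 gives the ratio $p_r/(1+p_r)=\alpha_r$. $\square$

### 2.3 Hardness of Multi-Objective Online SWM

A *gadget* is a finitely supported distribution over single-objective inputs, with a fixed set of agents, items $1,\dots,T$ arriving in this order, and $\mathbb E[\mathrm{Opt}]>0$. For an online algorithm run on a gadget, let $z_t$ be the probability that item $t$ is assigned rather than discarded. This probability is over both the input and the algorithm's coins.

We call a gadget *$(q,\rho)$-hard* if there are *prices* $\lambda_1,\dots,\lambda_T\ge0$, not all zero, such that every online algorithm satisfies

$$\mathbb E[\mathrm{Alg}]\le\rho\,\mathbb E[\mathrm{Opt}]+\sum_{t=1}^T\lambda_t(z_t-q). \tag{4}$$

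Thus an algorithm can exceed the ratio $\rho$ only by using more than a $q$ share of the items, measured by price.

**Lemma 2.4 (Grid lemma).** *Let $G_r$ be a $(q_r,\rho_r)$-hard gadget for $r=1,\dots,k$, where $\sum_rq_r=1$. There is a finitely supported distribution over $k$-objective inputs, with $\mathbb E[\mathrm{Opt}^r]>0$ for all $r$, on which every online algorithm has*

$$\mathbb E[\mathrm{Alg}^r]\le\rho_r\,\mathbb E[\mathrm{Opt}^r]\quad\text{for some } r.$$

*The distribution can be built in either of two forms:*

1. *The agents are the disjoint union of the agents of the gadgets, and every valuation is a nonnegative combination of gadget valuations on disjoint sets of items.*
2. *There may be more agents, and every valuation is a nonnegative multiple of a single gadget valuation.*

*Proof.* Let $G_r$ have $T_r$ items and prices $\lambda^r$. The items of the new input are the points $t=(t_1,\dots,t_k)$ of $[T_1]\times\dots\times[T_k]$, in lexicographic order. An *$r$-line* is a set of points obtained by fixing all coordinates except the $r$th. For each $r$, the $r$-lines partition the items. The items of an $r$-line arrive in increasing order of $t_r$.

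On each $r$-line $\ell$, place an independent copy of $G_r$, in which point $t$ plays the role of item $t_r$. Scale its valuations by

$$w_\ell=\prod_{s\ne r}\lambda^s_{t_s},$$

which is constant along $\ell$. This copy contributes only to objective $r$, and it ignores items outside $\ell$. In the first form, all copies of $G_r$ share the same agents, and each agent's valuations are added. In the second form, each copy has its own agents. In both forms, copies of different gadgets have disjoint sets of agents.

Objective $r$ is a sum over the $r$-lines, which can be allocated separately. Write $\mathrm{Alg}_\ell$ and $\mathrm{Opt}_\ell$ for the unscaled values in the copy on $\ell$. Summing over $r$-lines, we have

$$\mathrm{Alg}^r=\sum_{\ell}w_\ell\,\mathrm{Alg}_\ell,\qquad \mathrm{Opt}^r=\sum_\ell w_\ell\,\mathrm{Opt}_\ell .$$

Every price vector is nonzero, so some $w_\ell$ is positive and $\mathbb E[\mathrm{Opt}^r]>0$.

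Fix an online algorithm. Let $z^r(t)$ be the probability that it gives $t$ to an agent of the copy on the $r$-line through $t$. These $k$ events are disjoint, so $\sum_rz^r(t)\le1$.

For each $r$-line $\ell$, the algorithm induces an algorithm for $G_r$. Place the given input of $G_r$ on $\ell$, sample all other copies privately, and simulate. Discard any item of $\ell$ that the simulation does not give to an agent of this copy. The induced algorithm is online, since everything revealed up to the point $t\in\ell$ depends on this copy only through its first $t_r$ items. Hence (4) applies to every line.

Multiply (4) by $w_\ell$ and sum over the $r$-lines. With $\Lambda(t)=\prod_{s=1}^k\lambda^s_{t_s}$, we obtain

$$\mathbb E[\mathrm{Alg}^r]-\rho_r\,\mathbb E[\mathrm{Opt}^r]\le\sum_t\Lambda(t)\big(z^r(t)-q_r\big).$$

The coefficient $\Lambda(t)$ does not depend on $r$. Therefore

$$\sum_r\Big(\mathbb E[\mathrm{Alg}^r]-\rho_r\,\mathbb E[\mathrm{Opt}^r]\Big)\le\sum_t\Lambda(t)\Big(\sum_rz^r(t)-1\Big)\le0,$$

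and some term on the left is nonpositive. $\square$

We now construct a gadget for every number of agents and every share $q$.

**Lemma 2.5.** *Let $d\ge1$ be an integer, let $c=1-1/d$, and let $q\in(0,1]$. For every $\rho>q/(1+cq)$, there is a $(q,\rho)$-hard gadget with $d$ agents and weighted coverage valuations.*

*Proof.* If $d=1$, use one item of value 1. Then $\mathbb E[\mathrm{Alg}]=z_1\le\rho+(z_1-q)$, as required. Assume from now on that $d\ge2$, so $c>0$.

*The instance.* We choose $\varepsilon\in(0,1)$ and $T\ge2$ at the end. Each agent has the universe $\{0,1\}^T$. The weight of a point $\xi$ is its probability when the coordinates are independently equal to 1 with probability $\varepsilon$. Draw independent uniform labels $\sigma_1,\dots,\sigma_T\in[d]$. For agent $j$, item $t$ covers

$$E_{j,t}=\{\xi:\ \xi_t=1,\text{ and }\xi_s=0\text{ for all }s<t\text{ with }\sigma_s=j\}.$$

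The sets revealed up to and including item $t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$.

*The optimum.* Give each item $t$ to agent $\sigma_t$. Then agent $j$ covers every $\xi$ that has a 1 in some coordinate labeled $j$. Hence

$$\mathbb E[\mathrm{Opt}]\ge d\big(1-(1-\varepsilon/d)^T\big). \tag{5}$$

*The algorithm's gains.* Let $J_t\in[d]\cup\{\bot\}$ be the recipient of item $t$, where $\bot$ means that it is discarded. Define

$$K_j(t)=\{s\le t:\ \sigma_s=j\text{ or }J_s=j\},\qquad u_j(t)=(1-\varepsilon)^{|K_j(t)|}.$$

For $s<t$, a point of $E_{j,t}$ lies in $E_{j,s}$ exactly when $\xi_s=1$. So giving $t$ to $j$ newly covers exactly the points with $\xi_t=1$ that vanish on $K_j(t-1)$. Their weight is $\varepsilon u_j(t-1)$, and thus

$$\mathrm{Alg}=\sum_{t,j}\varepsilon\,u_j(t-1)\,\mathbf 1[J_t=j].$$

We also have

$$u_j(t-1)-u_j(t)=\varepsilon\, u_j(t-1)\,\mathbf 1[t\in K_j(t)].$$

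The label $\sigma_t$ is independent of $(\sigma_1,\dots,\sigma_{t-1},J_1,\dots,J_t)$. Given these variables, the probability that $t\in K_j(t)$ is therefore $1/d+c\,\mathbf 1[J_t=j]$. Take expectations in the last display and sum over $t$ and $j$. The left side telescopes to at most $d$, so

$$d\ \ge\ \frac\varepsilon d\sum_{t=0}^{T-1}\sum_j\mathbb E[u_j(t)]+c\,\mathbb E[\mathrm{Alg}]. \tag{6}$$

The same conditional probability gives $\sum_j\mathbb E|K_j(t)|=t+c\sum_{s\le t}z_s$. Apply Jensen's inequality to the convex function $y\mapsto(1-\varepsilon)^y$, averaging over both the randomness and $j$:

$$\frac1d\sum_j\mathbb E[u_j(t)]\ge(1-\varepsilon)^{(t+c\sum_{s\le t}z_s)/d}.$$

Together with (6), this yields

$$\mathbb E[\mathrm{Alg}]\le\Phi(z):=\frac1c\Big(d-\varepsilon\sum_{t=0}^{T-1}(1-\varepsilon)^{(t+c\sum_{s\le t}z_s)/d}\Big).$$

*The prices.* The function $\Phi$ is differentiable, concave and nondecreasing on $\mathbb R^T$. Let $\lambda$ be its gradient at $q\mathbf 1=(q,\dots,q)$. Then $\lambda\ge0$, and $\lambda_1>0$ because $T\ge2$. By concavity,

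$$\mathbb E[\mathrm{Alg}]\le\Phi(q\mathbf 1)+\sum_t\lambda_t(z_t-q).$$

It remains to arrange that $\Phi(q\mathbf 1)\le\rho\,\mathbb E[\mathrm{Opt}]$. Summing the geometric series gives

$$\lim_{\varepsilon\to0}\lim_{T\to\infty}\Phi(q\mathbf 1)=\lim_{\varepsilon\to0}\frac1c\Big(d-\frac{\varepsilon}{1-(1-\varepsilon)^{(1+cq)/d}}\Big)=\frac1c\Big(d-\frac d{1+cq}\Big)=\frac{dq}{1+cq}.$$

This is less than $\rho d$. For fixed $\varepsilon$, the right side of (5) tends to $d$ as $T\to\infty$. It therefore suffices to take $\varepsilon$ small and then $T$ large. $\square$

**Theorem 2.6.** *If $\alpha\in[0,1]^k$ violates (1), then no randomized online algorithm is $\alpha$-competitive for $k$-objective online SWM with $n$ agents. This holds for weighted coverage valuations and regardless of running time.*

*Proof.* Choose $n_1,\dots,n_k$ with sum $n$ such that $M=\sum_rQ(n_r,\alpha_r)>1$. Put $q_r=Q(n_r,\alpha_r)/M$, so that $\sum_r q_r=1$.

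Consider an $r$ with $q_r>0$. Then $n_r\ge1$, and we let $c_r=1-1/n_r$. The map $q\mapsto q/(1+c_rq)$ is strictly increasing, and it sends $Q(n_r,\alpha_r)=\alpha_r/(1-c_r\alpha_r)$ to $\alpha_r$. Since $q_r<Q(n_r,\alpha_r)$, we can choose $\rho_r$ with

$$\frac{q_r}{1+c_rq_r}<\rho_r<\alpha_r.$$

Lemma 2.5 gives a $(q_r,\rho_r)$-hard gadget with $n_r$ agents.

Combine these gadgets using the first form of Lemma 2.4. Give zero valuations to the unused agents and to the objectives with $q_r=0$. The resulting inputs have $n$ agents. Their valuations are nonnegative combinations of weighted coverage functions, and hence are weighted coverage functions.

Every algorithm has some $r$ with $q_r>0$ and

$$\mathbb E[\mathrm{Alg}^r]\le\rho_r\mathbb E[\mathrm{Opt}^r]<\alpha_r\mathbb E[\mathrm{Opt}^r].$$

So it fails to be $\alpha$-competitive on some input in the support. $\square$

This completes the proof of the Main Theorem. We record the consequences stated in the introduction.

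**Corollary 2.7.**

1. *A vector $\alpha$ is achievable for every number of agents if and only if all $\alpha_r<1$ and $\sum_r\alpha_r/(1-\alpha_r)\le1$. For $k=2$, the maximal such vectors are $(\frac p{1+p},\frac{1-p}{2-p})$ with $0\le p\le1$.*
2. *For fixed $n$ and $0<p<1$, some achievable pair exceeds $(\frac p{1+p},\frac{1-p}{2-p})$ in both coordinates.*
3. *If $k$ divides $n$, the best ratio achievable for all $k$ objectives at once is $\frac{n}{(k+1)n-k}$.*

*Proof.* As $d\to\infty$, $Q(d,\alpha_r)$ increases to $\alpha_r/(1-\alpha_r)$, read as $\infty$ if $\alpha_r=1$. This gives sufficiency in the first claim. Taking $n_1=\dots=n_k\to\infty$ gives necessity.

For the second claim, the given pair has $p_1=p$ and $p_2=1-p$. By (3), $Q(n_r,\alpha_r)<p_r$. So each of the finitely many constraints in (1) is strict, and by continuity both coordinates can be increased.

The third claim is trivial for $n=1$. Otherwise, (3) is concave in $d$, so for a common ratio $a$ the tightest constraint is $kQ(n/k,a)\le1$. Solving for $a$ gives the stated value. $\square$

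## 3 Multi-Objective Online Weighted Matching

We turn to the second matching model of [5]; their bounds for the first model are already tight. In a *matching objective*, item $i$ has weight $w_{ij}\ge0$ for agent $j$. The agent's value is the sum of the $C_j$ largest weights it receives. Each objective has its own weights and selects its own best items. In this section and the next, the number of agents is unrestricted.

To treat budgets at the same time, we consider valuations of the form

$$f_j(S)=\int_0^\infty\min\{1,y_j(S,u)\}\,du,\qquad y_j(S,u)=\sum_{i\in S:\ h_{ij}>u}a_{ij}, \tag{7}$$

where the sizes $a_{ij}\geq0$ and heights $h_{ij}\geq0$ are revealed with item $i$. We call the objective *$\eta$-small* if all $a_{ij}\le\eta$. A matching objective has this form with $a_{ij}=1/C_j$ and $h_{ij}=C_jw_{ij}$. It is $\eta$-small when all capacities are at least $1/\eta$.

Let $\Gamma(0)=0$, and for $q>0$ let

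$$\Gamma(q)=q(1-e^{-1/q})=\int_0^1e^{-u/q}\,du .$$

This function is continuous and strictly increasing on $[0,1]$. The next guarantee is known in the limit $\eta\to0$ for matching and for budgets [5, 11]. We include a proof that covers both.

**Lemma 3.1.** *Consider an $\eta$-small objective of the form (7), and let $q\in(0,1]$. Suppose that each item is made available independently with probability $q$. There is an online rule that assigns only available items and has expected value at least $(\Gamma(q)-\eta)\mathrm{Opt}$, where $\mathrm{Opt}$ may use all items.*

*Proof.* Let $\varphi(y)=q(1-e^{(y-1)/q})$ for $0\le y\le1$, and $\varphi(y)=0$ for $y>1$. This function is nonnegative, nonincreasing and 1-Lipschitz, with $\varphi(0)=\Gamma(q)$. On $(0,1)$ it satisfies $\varphi/q-\varphi'=1$. Hence, for all $y\geq0$,

$$\min\{1,y\}=\frac1q\int_0^y\varphi(v)\,dv+\Gamma(q)-\varphi(y). \tag{8}$$

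Define $P_j(S)=\int_0^\infty\int_0^{y_j(S,u)}\varphi(v)\,dv\,du$. For each item $i$, let $g_i$ be the largest increase that it would cause in any $P_j$. If $i$ is available, assign it to an agent attaining this maximum. Since $g_i$ is independent of the availability of $i$, we have $\mathbb E\sum_jP_j(S_j)=q\,\mathbb E\sum_ig_i$.

Let $Y_j(u)=y_j(S_j,u)$ be the final load, and let $\tau_j=\int_0^\infty(\Gamma(q)-\varphi(Y_j(u)))\,du$. By (8),

$$\mathbb E[\mathrm{Alg}]=\mathbb E\Big[\sum_ig_i+\sum_j\tau_j\Big].$$

Loads only increase and $\varphi$ is nonincreasing, so $g_i\ge a_{ij}\int_0^{h_{ij}}\varphi(Y_j(u)+\eta)\,du$ for all $i$ and $j$. For the bundle $O_j$ of an optimal allocation, it follows that

$$\begin{aligned}\tau_j+\sum_{i\in O_j}g_i&\ge\int_0^\infty\Big(\Gamma(q)-\varphi(Y_j(u))+y_j(O_j,u)\,\varphi(Y_j(u)+\eta)\Big)du\\&\ge\int_0^\infty\min\{1,y_j(O_j,u)\}\Big(\Gamma(q)-\varphi(Y_j(u))+\varphi(Y_j(u)+\eta)\Big)du\\&\ge(\Gamma(q)-\eta)f_j(O_j).\end{aligned}$$

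The second inequality uses $0\le\varphi\le\Gamma(q)$, and the third uses the Lipschitz bound. Summing over $j$ proves the lemma. $\square$

For the hardness result, we attach prices to the triangular instance.

**Lemma 3.2.** *Let $q\in(0,1]$ and $\rho>\Gamma(q)$, and let $C$ be a positive integer. There is a $(q,\rho)$-hard gadget in which every valuation has the form $\min\{C,|S\cap I_j|\}$ for a set of items $I_j$.*

*Proof.* Take $D\ge2$ agents and a uniformly random ordering $\pi$ of them. There are $D$ stages of $C$ items each. The items of stage $s$ belong to $I_j$ exactly when $j\in\{\pi(s),\dots,\pi(D)\}$. Giving stage $s$ to $\pi(s)$ shows that $\mathrm{Opt}=DC$.

Let $Z_s$ be the sum of $z_t$ over the items of stage $s$. For $s'\le s$, condition on the history through stage $s'$. Then $\pi(s)$ is uniform among the $D-s'+1$ agents interested in that stage. So in expectation it receives at most $Z_{s'}/(D-s'+1)$ items of stage $s'$. By Jensen's inequality,

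$$\mathbb E[\mathrm{Alg}]\le\Psi(z):=\sum_{s=1}^D\min\Big\{C,\ \sum_{s'\le s}\frac{Z_{s'}}{D-s'+1}\Big\}.$$

Replace each minimum by an argument that attains it at $z=q\mathbf 1$. This gives

$$\Psi(z)\le\Psi(q\mathbf 1)+\sum_t\lambda_t(z_t-q)$$

with $\lambda\ge0$. For $s=1$ the second argument is chosen, since $qC/D<C$. Hence $\lambda\ne0$.

Finally, reading $\ln(D/0)$ as $\infty$,

$$\frac{\Psi(q\mathbf 1)}{DC}\le\frac1D\sum_{s=1}^D\min\Big\{1,q\ln\frac D{D-s}\Big\}\ \xrightarrow{D\to\infty}\ \int_0^1\min\{1,q\ln(1/y)\}\,dy=\Gamma(q).$$

So (4) holds when $D$ is large enough. $\square$

**Theorem 3.3.** *Consider $k$ matching objectives, and let $\eta>0$.*

1. *For every probability vector $(q_1,\dots,q_k)$, some online algorithm has ratio at least $\Gamma(q_r)-\eta$ for each objective $r$, on all $\eta$-small inputs.*
2. *Suppose that no probability vector $q$ satisfies $\alpha_r\le\Gamma(q_r)$ for all $r$. Then no online algorithm is $\alpha$-competitive on all $\eta$-small inputs, even if all capacities are equal.*

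*Proof.* For the first part, independently route each item to objective $r$ with probability $q_r$. Each objective with $q_r>0$ runs the rule of Lemma 3.1, keeping track only of the items routed to it. By monotonicity, items assigned by the other rules cannot lower its value.

For the second part, we first find a probability vector $q$ with $\Gamma(q_r)<\alpha_r$ whenever $q_r>0$. If some $\alpha_r>\Gamma(1)$, put all the mass on that $r$. Otherwise the numbers $\Gamma^{-1}(\alpha_r)$ are defined, and by hypothesis their sum exceeds 1. Divide them by their sum.

For each $r$ with $q_r>0$, choose $\rho_r\in(\Gamma(q_r),\alpha_r)$ and take the gadget of Lemma 3.2, using a common $C\ge1/\eta$. Combine these gadgets by the second form of Lemma 2.4, and make the other objectives zero. Every valuation then has the form $w\min\{C,|S\cap I_j|\}$ with $w\geq0$. This is a matching valuation with capacity $C$ and weights in $\{0,w\}$. Every algorithm has $\mathbb E[\mathrm{Alg}^r]<\alpha_r\mathbb E[\mathrm{Opt}^r]$ for some $r$, so none is $\alpha$-competitive. $\square$

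## 4 Multi-Objective Online Budgeted Allocation

In a *budgeted objective*, agent $j$ has a budget $B_j>0$ and bids $b_{ij}\geq0$. Its value for $S$ is $\min\{B_j,\sum_{i\in S}b_{ij}\}$. This has the form (7) with $a_{ij}=b_{ij}/B_j$ and $h_{ij}=B_j$. It is $\eta$-small when no bid exceeds $\eta$ times the bidder's budget.

We allow any mixture of the three kinds of objective. Fix a type for each objective, and let

$$R_r(q)=\begin{cases}q/(1+q)&\text{if objective $r$ is a general monotone submodular objective,}\\ q(1-e^{-1/q})&\text{if objective $r$ is a matching or budgeted objective,}\end{cases}$$

with $R_r(0)=0$. An input is $\eta$-small if all its matching and budgeted objectives are.

**Theorem 4.1.** *Fix the types of the $k$ objectives, and let $\eta>0$.*

1. *For every probability vector $q$, some online algorithm has ratio at least $R_r(q_r)-\eta$ for each objective $r$, on all $\eta$-small inputs.*
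2. *Suppose that no probability vector $q$ satisfies $\alpha_r\le R_r(q_r)$ for all $r$. Then no online algorithm is $\alpha$-competitive on all $\eta$-small inputs with an unrestricted number of agents.*

*Proof.* Route each item independently to objective $r$ with probability $q_r$. Matching and budgeted objectives use Lemma 3.1, as in Theorem 3.3. A submodular objective gives the item to an agent with the largest marginal value. Its expected gain is then at least $q_r\max_jm_j^r$, so for $q_r>0$ Lemma 2.1 applies with $p=q_r$. (This recovers the sampled greedy bound of [5].) The first part follows.

For the second part, each $R_r$ is continuous and strictly increasing, with $R_r(0)=0$. The argument in Theorem 3.3 therefore gives a probability vector $q$ and numbers $\rho_r$ with $R_r(q_r)<\rho_r<\alpha_r$ whenever $q_r>0$. Each such objective has a $(q_r,\rho_r)$-hard gadget. For a submodular objective, use Lemma 2.5 with $d$ large enough that $q_r/(1+(1-1/d)q_r)<\rho_r$. For the other types, use Lemma 3.2 with $C\ge1/\eta$.

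Apply the second form of Lemma 2.4, and make the remaining objectives zero. It remains to check that all valuations have the required type. The zero valuation belongs to every type, and scaling preserves submodular and matching valuations. For $w>0$, the function $w\min\{C,|S\cap I_j|\}$ is a budgeted valuation with budget $wC$ and bids in $\{0,w\}$, so it is $\eta$-small. Lemma 2.4 now rules out an $\alpha$-competitive algorithm. $\square$

For $k=2$, this shows that the guarantees of Theorems 4.4 and 4.5 of [5] cannot be improved at any point of their curve.

## 5 Conclusions

We have determined the achievable competitive ratios for online submodular welfare with any number of agents and objectives. With a fixed number of agents, sharing probability among objectives beats the guarantee of random routing. With an unrestricted number, random routing is optimal. It is also optimal for matching and budgeted objectives, in the limit of large capacities and small bids.

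Two questions remain outside our results. The grid lemma rescales parts of every objective, so it does not cover problems in which an objective must be unweighted, such as the weight and cardinality problem of [11]. We also have not determined the exact trade-off for matching or budgeted objectives with a fixed number of agents.
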